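# THE PROPER REPAIR DIMENSION AND THE DUAL HELLY NUMBER: THE WORST CASE ON A FIXED DOMAIN UP TO CONSTANTS, AND A LOGARITHM THAT DETERMINISTIC PROPER LEARNING CANNOT AVOID

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The proper repair dimension $\mathrm{PRD}(\mathcal H)$ of a finite binary class is the number of counterexamples that an optimal deterministic learner needs when its hypotheses must come from $\mathcal H$ itself. Hanneke, Livni and Moran bound this number by $O(LK\log K)$, where $L$ is the Littlestone dimension and $K$ the dual Helly number, and record examples of order $LK$. We prove that the logarithm is necessary for proper learning, already at $L=2$ and on a domain of nearly minimum size. For $1/n\le\varepsilon\le1/2$ we construct a class on $n$ points with $L\le 2$, $K=O(n\log(1/\varepsilon)/\log n)$ and $\mathrm{PRD}\ge(1-\varepsilon)n$. We deduce that the largest PRD of a class on $n$ points with at most $m$ concepts, Littlestone dimension at most $L$ and dual Helly number at most $K$ is

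$$\Theta\big(\min\{\,n,\;K\log(1+m/K),\;LK\log K\,\}\big),$$

with absolute constants, for all $n\ge1$ and $m,L,K\ge2$. At Littlestone dimension one there is no logarithm: PRD is exactly the dual Helly number minus one.

## 1. Introduction

**The dimension.** Let $\mathcal H\subseteq\{0,1\}^X$ be a nonempty class on a finite domain. For $V\subseteq\mathcal H$ put $V_{x,b}=\{g\in V:g(x)=b\}$. Li's *proper repair dimension* [1] is $0$ on singletons, and otherwise

$$\mathrm{PRD}(V)=\min_{h\in V}\ \max_{x:\,V_{x,1-h(x)}\neq\emptyset}\big(1+\mathrm{PRD}(V_{x,1-h(x)})\big).\tag{1}$$

This is the length of a game. The learner names a concept $h$ in the current version space $V$. The adversary answers with a labelled point that $h$ gets wrong and some member of $V$ gets right. The same number is the complexity of learning $\mathcal H$ with proper equivalence queries [3] (Lemma 2.1).

Two parameters govern it. One is the Littlestone dimension $\mathrm{Ldim}(\mathcal H)$, the length of the game when arbitrary hypotheses are allowed [4]. To define the other, call a pair $(x,b)\in X\times\{0,1\}$ an *example* and a set of examples a *sample*. A sample is *realisable* if some $h\in\mathcal H$ satisfies all its examples. The *dual Helly number* $\mathrm{Hel}(\mathcal H)$ is the least $K\ge2$ such that every unrealisable sample has an unrealisable subset of size at most $K$. Up to conventions in trivial cases, it is also called the strong consistency dimension.

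**What is known.** Write $n=|X|$, $L=\mathrm{Ldim}(\mathcal H)$ and $K=\mathrm{Hel}(\mathcal H)$, and assume $|\mathcal H|\ge2$. Li [1] proves $L\le\mathrm{PRD}\le|\mathcal H|-1$. Our starting point is [2], which adds the domain bound $\mathrm{PRD}\le n$. It shows that only the full class attains this bound, and that the one-hot class has $\mathrm{PRD}=n-1$ with $L=1$.

The one-hot class is hard because its dual Helly number is $n$. In general, Balcázar, Castro, Guijarro and Simon [5] prove $K-1\le\mathrm{PRD}\le K\ln|\mathcal H|$. Chase and Freitag [6] remove the dependence on $|\mathcal H|$ with the bound $K^L$. Hanneke, Livni and Moran [7] improve this to

$$\mathrm{PRD}(\mathcal H)=O(LK\log K).\tag{2}$$

Products of one-hot classes have PRD of order $LK$.

**What that leaves open.** As noted in [7], these results leave a gap of a factor $\log K$. The domain bound suggests a sharper form of the question. Suppose that a class of bounded Littlestone dimension forces a repair at almost every point of its domain. Must it contain, as the one-hot class does, a minimal unrealisable sample on a constant fraction of the points?

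Properness is the difficulty. The bound in [7] also covers a target class learned with a larger hypothesis class. In that setting a logarithm can be obtained from Long's lower bound for bandit feedback [8, 9], by encoding $k$ labels with indicator points and allowing all $k$-valued functions as hypotheses. The added hypotheses keep the Helly number small, and they do not count towards the Littlestone dimension. In proper learning a single class must have both parameters small. We know of no earlier lower bound of order greater than $LK$ in that case.

**What is settled here.**

- **A domain-minimal class** (Theorem 4.1 and Corollary 4.5). For $1/n\le\varepsilon\le1/2$ there is a class on $n$ points with
$$\mathrm{Ldim}\le2,\qquad \mathrm{PRD}\ge(1-\varepsilon)n,\qquad \mathrm{Hel}=O\!\left(\frac{n\log(1/\varepsilon)}{\log n}\right).$$
So the question above has a negative answer, and the logarithm in (2) cannot be removed. No class with the same PRD has fewer than $(1-\varepsilon)n$ points.
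- **The maximum on a fixed domain** (Theorem 5.1). For all $n\ge1$ and $m,L,K\ge2$, the largest PRD on $n$ points subject to $|\mathcal H|\le m$, $\mathrm{Ldim}\le L$ and $\mathrm{Hel}\le K$ is
$$\Theta\big(\min\{n,\;K\ln(1+m/K),\;LK\ln K\}\big).$$
The constants are absolute, and no relation between the four parameters is assumed.
- **Littlestone dimension one** (Section 6). Here $\mathrm{PRD}=\mathrm{Hel}-1$, so the logarithm first appears at dimension two. This elementary identity also answers the uniqueness question in [2, Remark 6.3].

The new ingredient is the tree of blocks in Section 4. The adversary can use almost every block of the tree. A minimal unrealisable sample, apart from few exceptional points, can use only an antichain of blocks.

**Scope.** Classes are finite, learners are deterministic, and counterexamples are adversarial. Randomised proper prediction [10] and restricted adversaries [11] are different models, about which we make no claim. We do not determine leading constants, or the best dependence on $\varepsilon$ in Corollary 4.5.

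## 2. Preliminaries

We identify a concept with the set of points that it labels $1$. A point $x$ *splits* $V$ if $V_{x,0}$ and $V_{x,1}$ are both nonempty. A singleton has Littlestone dimension $0$, and for $|V|\ge2$,

$$\mathrm{Ldim}(V)=1+\max_{x\text{ splits }V}\ \min_{b}\ \mathrm{Ldim}(V_{x,b}).\tag{3}$$

The dimension does not increase on passing to a subclass. By (3), every split has a side of strictly smaller dimension.

An unrealisable sample is *minimal* if all its proper subsets are realisable. Thus $\mathrm{Hel}(\mathcal H)$ is the maximum of $2$ and the sizes of the minimal unrealisable samples. Each example $e$ in such a sample has a *witness*: a concept that violates $e$ and satisfies the rest of the sample. Different examples have different witnesses. A minimal unrealisable sample either is a contradictory pair or uses distinct points, so $\mathrm{Hel}(\mathcal H)\le\max\{|X|,2\}$.

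**Lemma 2.1.** *$\mathrm{PRD}(\mathcal H)$ is the least worst-case number of counterexamples received by a deterministic algorithm that learns $\mathcal H$ with equivalence queries from $\mathcal H$.*

*Proof.* Recursion (1) computes this number for learners whose queries are consistent with all earlier counterexamples. Any other learner with a finite bound can be made consistent. When it proposes an inconsistent hypothesis, return to it an earlier counterexample that the hypothesis violates, without making a query. These answers are valid, so the simulation receives no more counterexamples than the original bound allows. □

**Lemma 2.2.** *Let $V_1,V_2$ be nonempty classes on disjoint domains, and let $V=V_1\times V_2$. Then*

$$\mathrm{PRD}(V)\ge\mathrm{PRD}(V_1)+\mathrm{PRD}(V_2),\qquad \mathrm{Ldim}(V)\le\mathrm{Ldim}(V_1)+\mathrm{Ldim}(V_2),$$

*and $\mathrm{Hel}(V)=\max\{\mathrm{Hel}(V_1),\mathrm{Hel}(V_2)\}$.*

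*Proof.* The inequalities follow by induction on $|V|$, the case $|V|=1$ being trivial. For the first, suppose $|V_1|\ge2$. Against a hypothesis $(h_1,h_2)$, recursion (1) supplies a counterexample to $h_1$ that lowers $\mathrm{PRD}(V_1)$ by at most one. For the second, a point splitting $V$ splits one factor, and one of its labels lowers the dimension of that factor. Finally, a sample is realisable in $V$ exactly when its two parts are realisable in the respective factors. □

In particular, we may enlarge a domain by adding points on which every concept is $0$.

We use two basic classes from [1, 2]. The cube $\{0,1\}^{[d]}$ has $\mathrm{Ldim}=\mathrm{PRD}=d$ and $\mathrm{Hel}=2$. The one-hot class on $s\ge2$ points has $s$ concepts, $\mathrm{Ldim}=1$, $\mathrm{PRD}=s-1$ and $\mathrm{Hel}=s$.

## 3. The upper bounds

The bounds in this section are, up to constants, those of [2], of [5] combined with [1], and of [7]. We include short proofs in the present notation. The second and third follow the voting arguments of [5] and [7].

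**Proposition 3.1.** *If $\mathcal H$ is a nonempty class on $n$ points with $|\mathcal H|\le m$, $\mathrm{Ldim}(\mathcal H)\le L$ and $\mathrm{Hel}(\mathcal H)\le K$, then*

$$\mathrm{PRD}(\mathcal H)\le\min\{\,n,\;2K\ln(1+m/K),\;5LK\ln(4K)\,\}.$$

*Proof.* No point is a counterexample twice, which gives the first bound.

For the second, let $V$ be the current version space. Let $Q$ consist of the examples violated by fewer than $|V|/K$ members of $V$. Any $K$ or fewer examples of $Q$ are satisfied together by a member of $V$, so some $h\in\mathcal H$ satisfies all of $Q$. The earlier counterexamples lie in $Q$, so $h\in V$.

A counterexample to $h$ lies outside $Q$. It therefore removes at least $\max\{1,|V|/K\}\ge(K+|V|)/(2K)$ concepts. So each round multiplies $K+|V|$ by at most $1-1/(2K)$. This quantity is initially at most $K+m$ and always exceeds $K$.

For the third bound, give each nonempty subclass $U$ the weight $(4K)^{\mathrm{Ldim}(U)}$. Let $\Phi(V)$ be the least total weight of a family of nonempty subclasses with union $V$, and fix a minimising family. Call an example *critical* for $U$ if the members of $U$ violating it form a nonempty class of dimension $\mathrm{Ldim}(U)$. Now let $Q$ consist of the examples that are critical for less than a $1/(4K)$ fraction of the family's weight.

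Suppose $Q$ is unrealisable. Then it contains at most $K$ examples such that each member of $V$ violates one of them. For each of these examples $e$, and each $U$ in the family, take the members of $U$ that violate $e$. The nonempty classes obtained in this way cover $V$, and their total weight is at most

$$K\left(\frac{\Phi(V)}{4K}+\frac{\Phi(V)}{4K}\right)<\Phi(V).$$

Here the two terms account for the critical and the noncritical pairs $(e,U)$. This contradicts minimality.

Hence some $h$ satisfies $Q$, and again $h\in V$. A counterexample to $h$ is critical for at least a $1/(4K)$ fraction of the weight. On restriction to that counterexample, each class for which it is critical becomes empty or drops in dimension. So $\Phi$ is multiplied by at most

$$1-\frac1{4K}\Big(1-\frac1{4K}\Big)\le1-\frac1{5K}.$$

Initially $\Phi\le(4K)^L$, and always $\Phi\ge1$. □

## 4. A domain-minimal class of Littlestone dimension two

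**Theorem 4.1.** *There is an absolute constant $W_0$ with the following property. Let $q\ge2$, $r\ge1$ and $W\ge W_0$ be integers such that $q^{r+1}$ divides $W$ and $q^{r+1}\le W^{1/100}$. Then there is a class $\mathcal H$ on at most $(r+1/q)W$ points, in which any two distinct concepts share at most one point, such that*

$$\mathrm{Ldim}(\mathcal H)\le2,\qquad \mathrm{Hel}(\mathcal H)\le2W,\qquad |\mathcal H|\le16q^{3r}W,$$

$$\mathrm{PRD}(\mathcal H)\ge(1-1/q)^2\,rW.$$

**The blocks.** Consider the tree of words of length at most $r$ over the alphabet $[q]$. Words of length $r$ are *leaves*. Shorter words, including the empty word, are *inner*. Write $v\preceq w$ if $v$ is a prefix of $w$, and $v\prec w$ if it is a proper prefix. Put

$$N=q^r,\qquad \tau=\lceil W^{0.9}\rceil.$$

The domain $X$ is the disjoint union of

- a block $X_w$ of size $Wq^{-|w|}$ for each nonempty word $w$;
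- a block $Z_\ell$ of size $\tau$ for each leaf $\ell$.

On each of the $r$ levels, the blocks $X_w$ have total size $W$. In the proof of Theorem 4.1 we write $n=|X|=rW+N\tau$. For large $W_0$,

$$5N\tau\le W/q,\qquad W\le n\le(r+1/q)W\le NW\le W^{1.01}.\tag{4}$$

For an inner word $v$ and a leaf $\ell\succ v$, define

$$Y_v=\bigcup_{a\in[q]}X_{va},\qquad M_\ell=\bigcup_{\emptyset\ne w\preceq\ell}X_w,\qquad G_{v,\ell}=Y_v\setminus M_\ell .$$

The sets $Y_v$ are pairwise disjoint. The set $G_{v,\ell}$ consists of the blocks of the $q-1$ children of $v$ that do not lead to $\ell$. Put

$$b_v=(1-1/q)\,|G_{v,\ell}|=(1-1/q)^2\,Wq^{-|v|}.$$

This is an integer, and it does not depend on $\ell$. Call $S\subseteq X$ *light for $\ell$* if

$$S\cap(M_\ell\cup Z_\ell)=\emptyset\qquad\text{and}\qquad |S\cap G_{v,\ell}|\le b_v\ \text{ for all }v\prec\ell.$$

Each concept will have a leaf $\ell$ as its *type*. It will take one point from each $G_{v,\ell}$ and, typically, many points from $M_\ell$. A block $X_w$ then plays two roles. Labelling a small part of it $0$ eliminates nearly all concepts whose type extends $w$, and this keeps the Helly number small. For a type extending a sibling of $w$, the block behaves like part of the domain of a one-hot class, and this makes the game long.

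**The concepts.** We choose them at random and apply the usual deletion method. Sparse random sets that are hard to hit, as in (b) below, are familiar from lower bounds for $\varepsilon$-nets [12].

**Lemma 4.2.** *For large $W_0$ there is a class $\mathcal H$ on $X$, partitioned into classes $\mathcal H_\ell$ indexed by the leaves, with $|\mathcal H|\le16N^2n$ and the following properties.*

(a) *Each $h\in\mathcal H_\ell$ is contained in $Z_\ell\cup\bigcup_{v\prec\ell}Y_v$. It has exactly one point in $Z_\ell$ and exactly one in each $G_{v,\ell}$.*

(b) *Every set that is light for $\ell$ is disjoint from some member of $\mathcal H_\ell$.*

(c) *Every $\tau$-element subset of $M_\ell$ is disjoint from fewer than $\tau$ members of $\mathcal H_\ell$.*

(d) *Every point lies in fewer than $W$ members of $\mathcal H$.*

(e) *Two distinct members of $\mathcal H$ share at most one point.*

*Proof.* Put $p=W^{-0.85}$ and $T=16Nn$. A *draw of type $\ell$* is a random set formed from the following independent choices:

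- one uniform point of $Z_\ell$;
- one uniform point of $G_{v,\ell}$ for each $v\prec\ell$;
- each point of $M_\ell$, with probability $p$.

Make $T$ draws of each type, all independently. Every draw satisfies (a). By (4) there are $NT\le16W^{1.03}$ draws.

We have $|G_{v,\ell}|\ge W/N\ge W^{0.99}$ and $|Z_\ell|\ge W^{0.9}$. So a draw contains a given point with probability at most $p$, and two given points with probability at most $p^2$. We bound the probabilities of four bad events. Each bound tends to $0$ as $W\to\infty$, uniformly in $q$ and $r$.

First, fix a set $S$ that is light for $\ell$. A draw of type $\ell$ avoids $S$ with probability at least $q^{-r}$, so the expected number of such draws is at least $16n$. By Chernoff's bound, the probability that at most $8n$ of them avoid $S$ is at most $e^{-2n}$. The probability that this happens for some $\ell$ and $S$ is at most $N2^ne^{-2n}$.

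Second, consider the event that, for some $\ell$, some $\tau$ draws of type $\ell$ all avoid the same $\tau$-element subset of $M_\ell$. Its probability is at most

$$N\,n^\tau T^\tau(1-p)^{\tau^2}\le N\big(nT\,e^{-W^{0.05}}\big)^\tau.$$

Third, the probability that some point lies in at least $W$ draws is at most

$$n\binom{NT}{W}p^W\le n\big(16e\,W^{-0.82}\big)^W.$$

Fourth, call a pair of draws a *conflict* if they share at least two points. The expected number of conflicts is at most

$$(NT)^2n^2p^4\le256\,W^{0.68}.$$

So the probability of $W$ or more conflicts is at most $256\,W^{-0.32}$.

Fix an outcome in which none of the four events occurs, and delete one draw from each conflict. Every draw has at least two points, so the remaining draws are distinct sets. Let $\mathcal H_\ell$ consist of the remaining draws of type $\ell$. Properties (a), (c), (d) and (e) hold. Fewer than $W\le n$ draws were deleted, so (b) holds too. □

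**Lemma 4.3.** *This class has $\mathrm{Ldim}(\mathcal H)\le2$ and $\mathrm{Hel}(\mathcal H)\le2W$.*

*Proof.* If $y$ splits $\mathcal H_{x,1}$, then $y\neq x$, and by (e) only one concept contains both points. So every nonempty $\mathcal H_{x,1}$ has dimension at most $1$. By (3), $\mathrm{Ldim}(\mathcal H)\le2$.

Now take a minimal unrealisable sample. If it contains an example $(x,1)$, the witnesses of its other examples are distinct concepts containing $x$. By (d) the sample has size at most $W$.

Otherwise the sample is $S\times\{0\}$ for some $S\subseteq X$. For each $x\in S$ choose a witness $h_x$, so that $h_x\cap S=\{x\}$. Call a nonempty word $w$ *heavy* if $|S\cap X_w|\ge\tau$. Call a leaf *masked* if it has a heavy prefix, possibly itself. We set aside three kinds of points of $S$.

1. *Points in the blocks $Z_\ell$.* There are at most $N\tau$.
2. *Points in blocks $X_w$ with $w$ not heavy.* There are at most $2N$ nonempty words, so there are at most $2N\tau$ such points.
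3. *Points whose witness has a masked type.* Fix a masked leaf $\ell$ and a $\tau$-element set $S_0\subseteq S\cap M_\ell$. If $x\in S\setminus S_0$, then $h_x$ is disjoint from $S_0$. By (c), fewer than $\tau$ such points have a witness of type $\ell$. Counting $S_0$ as well and summing over $\ell$ gives at most $2N\tau$ points.

Let $x$ be any other point of $S$. It lies in a block $X_w$ with $w$ heavy, and its witness has an unmasked type $\ell$. Let $v$ be the parent of $w$. Since $x\in h_x\cap Y_v$, property (a) gives $v\prec\ell$. As $\ell$ is unmasked, no prefix of $v$ is heavy. Thus $w$ is a heavy word with no heavy proper prefix.

Distinct words of this kind are extended by disjoint sets of leaves. Hence $\sum_w q^{-|w|}\le1$, where the sum is over these words, and their blocks contain at most $W$ points in total. By (4),

$$|S|\le W+5N\tau\le2W.\qquad\square$$

**Lemma 4.4.** *This class has $\mathrm{PRD}(\mathcal H)\ge(1-1/q)^2rW$.*

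*Proof.* We describe an adversary that uses only the label $0$. It keeps the set $S$ of points labelled so far, a set $A$ of *active* leaves, and a counter $c_v$ for each inner word $v$. Initially $S$ is empty, all leaves are active, and all counters are zero. The version space consists of the concepts disjoint from $S$.

When the learner names such a concept $h$, of type $\ell$, the adversary follows the first applicable rule.

1. If there is an inner word $v$ such that $\ell$ is the unique active leaf extending $v$ and $c_v<b_v$, choose one. Add the point of $h\cap G_{v,\ell}$ to $S$, and increase $c_v$ by one.
2. If $A\ne\{\ell\}$, replace $A$ by $A\setminus\{\ell\}$, and add the point of $h\cap Z_\ell$ to $S$.
3. Stop.

The required points exist by (a). The set $A$ only shrinks, and it never becomes empty.

*Every move is legal.* We claim that $S$ is always light for every active leaf $\ell$. A point of $Z_\ell$ is added only once $\ell$ is inactive. Suppose a point of $Y_v$ has been added, where $v\prec\ell$. This was done by Rule 1, at a time when $\ell$ was active. So $\ell$ was then the unique active leaf extending $v$, and the point lies in $G_{v,\ell}$. It follows that $S\cap M_\ell=\emptyset$ and $|S\cap G_{v,\ell}|=c_v\le b_v$, which proves the claim.

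By (b), the version space is therefore nonempty after each move. The added point belongs to $h$, so its label contradicts $h$.

*Every counter reaches its limit.* Each move adds a new point to $S$, so Rule 3 is eventually reached. Let $\ell^*$ be the one leaf that is then active, and fix an inner word $v$.

If $v\prec\ell^*$, then $c_v=b_v$, because Rule 1 did not apply in the final round. Otherwise every leaf extending $v$ has been removed from $A$. Consider the round in which the last of them was removed. That leaf was the type of the learner's hypothesis, and it was the unique active leaf extending $v$. Rule 1 did not apply, so again $c_v=b_v$.

Against any learner, the number of moves is thus at least

$$\sum_{v\text{ inner}}b_v=\sum_{i=0}^{r-1}q^i(1-1/q)^2Wq^{-i}=(1-1/q)^2rW.\qquad\square$$

*Proof of Theorem 4.1.* Combine Lemmas 4.2–4.4. By (4), the domain has the stated size and $|\mathcal H|\le16N^2n\le16q^{3r}W$. □

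**Corollary 4.5.** *There is an absolute constant $C$ such that, for all $n\ge2$ and $1/n\le\varepsilon\le1/2$, some class $\mathcal H\subseteq\{0,1\}^{[n]}$ satisfies*

$$\mathrm{Ldim}(\mathcal H)\le2,\qquad \mathrm{PRD}(\mathcal H)\ge(1-\varepsilon)n,\qquad \mathrm{Hel}(\mathcal H)\le C\,\frac{n\ln(1/\varepsilon)}{\ln n}.$$

*Proof.* Put $q=\lceil4/\varepsilon\rceil$, so that $\ln q\le4\ln(1/\varepsilon)$, and put $r=\lfloor\ln n/(400\ln q)\rfloor$. If $r=0$, or if $n$ is below a fixed absolute constant, then $\ln n=O(\ln(1/\varepsilon))$ and the one-hot class suffices.

Otherwise $q^{r+1}\le q^{2r}\le n^{1/200}$. Let $W$ be the largest multiple of $q^{r+1}$ not exceeding $n/(r+1/q)$. For large $n$ we have $W\ge\max\{\sqrt n,W_0\}$, so Theorem 4.1 applies. Pad its class to $n$ points.

Since $rq^{r+2}\le q^{2(r+1)}\le n$, we have

$$rW\ge(1-1/q)n-rq^{r+1}\ge(1-2/q)n.$$

Hence $\mathrm{PRD}(\mathcal H)\ge(1-4/q)n\ge(1-\varepsilon)n$. Also $\mathrm{Hel}(\mathcal H)\le2n/r\le1600\,n\ln q/\ln n$. □

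For fixed $\varepsilon$ the order $n/\ln n$ is best possible, by the third bound of Proposition 3.1.

## 5. Sharpness: the maximum on a fixed domain

Let $F(n,m,L,K)$ be the maximum of $\mathrm{PRD}(\mathcal H)$ over nonempty $\mathcal H\subseteq\{0,1\}^{[n]}$ with $|\mathcal H|\le m$, $\mathrm{Ldim}(\mathcal H)\le L$ and $\mathrm{Hel}(\mathcal H)\le K$.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for all integers $n\ge1$ and $m,L,K\ge2$,*

$$cB\le F(n,m,L,K)\le15B,\qquad\text{where } B=\min\{\,n,\;K\ln(1+m/K),\;LK\ln K\,\}.$$

*Proof.* The upper bound is Proposition 3.1, since $\ln(4K)\le3\ln K$. For the lower bound, fix a sufficiently large absolute constant $K_0$ and put $a=1600$. Every class below is padded to $n$ points.

*Case 1: $K\le K_0$.* Take the cube on $d=\min\{n,L,\lfloor\log_2m\rfloor\}$ points. It satisfies the constraints and has $\mathrm{PRD}=d$. As $K$ is bounded, $B=O(d)$.

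*Case 2: $B\le aK$.* If $n=1$, take the cube on one point. Otherwise take the one-hot class on $s=\min\{n,m,K\}\ge2$ points. It satisfies the constraints and has $\mathrm{PRD}\ge s/2$. Moreover $B\le\min\{n,m,aK\}\le as$.

*Case 3: $K>K_0$ and $B>aK$.* Define the positive integers

$$t=\Big\lfloor\frac{B}{aK}\Big\rfloor,\qquad R=\Big\lfloor\frac{\log_2K}{400}\Big\rfloor,\qquad r=\min\{t,R\},\qquad j=\Big\lfloor\frac tr\Big\rfloor.$$

Then $t/2\le jr\le t$. If $j\ge2$, then $r=R\ge(\ln K)/800$, and so

$$j\ln K\le800\,t\qquad(j\ge2).\tag{5}$$

Let $W$ be the largest multiple of $2^{r+1}$ not exceeding $K/2$. Since $2^{r+1}\le K^{1/200}$ and $K_0$ is large, we have $W\ge K/4\ge\max\{\sqrt K,W_0\}$. So Theorem 4.1 applies with $q=2$. Let $\mathcal H$ be the product of $j$ copies of the resulting class. We check the four constraints using Lemma 2.2.

- The domain has at most $j(r+\tfrac12)W\le tK\le B\le n$ points.
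- The dual Helly number is at most $2W\le K$.
- The Littlestone dimension is at most $2j$. This is at most $L$ when $j=1$. When $j\ge2$, use (5) and $at\le L\ln K$ to get $2j\le1600L/a=L$.
- Each factor has at most $8^{r+1}K\le Ke^{5r}$ concepts. Thus $|\mathcal H|\le K^je^{5t}\le Ke^{805t}$, using (5) when $j\ge2$. On the other hand, $at\le\ln(1+m/K)$ gives $m\ge K(e^{at}-1)\ge Ke^{805t}$.

Finally,

$$\mathrm{PRD}(\mathcal H)\ge\frac{jrW}{4}\ge\frac{tK}{32}\ge\frac{B}{64a}.\qquad\square$$

Taking $n$ and $m$ large and applying Lemma 2.1 shows that (2) is sharp.

**Corollary 5.2.** *Let $L,K\ge2$. Over finite classes with Littlestone dimension at most $L$ and dual Helly number at most $K$, the worst-case complexity of deterministic learning with proper equivalence queries is $\Theta(LK\log K)$. This order is attained on $O(LK\log K)$ points.*

## 6. Littlestone dimension one

The restriction $L\ge2$ in Section 5 is necessary. A bound linear in $K$ for $L=1$ is already contained in [6]. We record the exact value.

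**Proposition 6.1.** *If $\mathrm{Ldim}(\mathcal H)=1$, then $\mathrm{PRD}(\mathcal H)=\mathrm{Hel}(\mathcal H)-1$. Consequently $F(n,m,1,K)=\min\{n,m,K\}-1$ for all $n,m,K\ge2$.*

*Proof.* The lower bound is immediate if $\mathrm{Hel}(\mathcal H)=2$. Otherwise fix a minimal unrealisable sample of size $\mathrm{Hel}(\mathcal H)$. Every hypothesis violates one of its examples, and every proper subset is realisable. So the adversary can answer from this sample $\mathrm{Hel}(\mathcal H)-1$ times.

For the upper bound, (3) shows that at each point one of the two labels is taken by at most one concept. Exchange labels where necessary so that this label is $1$. The concepts are then pairwise disjoint sets.

If the empty set belongs to $\mathcal H$, the learner names it, and any counterexample leaves a single concept. Then $\mathrm{PRD}(\mathcal H)\le1\le\mathrm{Hel}(\mathcal H)-1$. Otherwise choose one point from each concept and label all these points $0$. This sample is minimal unrealisable, so $\mathrm{PRD}(\mathcal H)\le|\mathcal H|-1\le\mathrm{Hel}(\mathcal H)-1$.

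The formula for $F$ follows from this identity, the bounds $\mathrm{Hel}\le n$ and $\mathrm{PRD}\le m-1$, and the one-hot class. □

The identity settles the question in [2, Remark 6.3].

**Corollary 6.2.** *Let $n\ge3$, and let $\mathcal H\subseteq\{0,1\}^{[n]}$ have $|\mathcal H|=n$, $\mathrm{Ldim}(\mathcal H)=1$ and $\mathrm{PRD}(\mathcal H)=n-1$. Then $\mathcal H$ is a translate of the one-hot class.*

*Proof.* By Proposition 6.1 there is a minimal unrealisable sample of size $n\ge3$. Its points are distinct, so it is the graph of some $g\in\{0,1\}^{[n]}$. Its witnesses are the $n$ neighbours of $g$ in the cube, and these exhaust $\mathcal H$. □

## 7. Verification

No statement here has been machine-checked, and none rests on a computation. Apart from elementary facts about the two dimensions, the proofs use only Markov's inequality and the Chernoff bound $\Pr[\xi\le\mu/2]\le e^{-\mu/8}$ for a binomial variable $\xi$ of mean $\mu$. Randomness enters only in Lemma 4.2, which proves that the class exists without describing it explicitly. The numerical exponents were chosen for convenience.
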